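\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{How many trees do Gaussian routing-path weights need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Routing-path weights turn a decision tree into a contextual prescription by applying a Gaussian kernel to the number of edges between two leaves. Otero and Demeulemeester proved that, under conditions on tree growth, a fixed number of such trees gives consistent prescriptions. We determine how many trees are needed to strengthen consistency to the optimal rate for twice differentiable conditional expected costs. We consider \(n\) scenarios, a fixed number \(d\ge3\) of features with a positive Lipschitz density on the unit cube, and bounded costs that are Lipschitz on a compact decision set. The forest is an equal mixture of a fixed number \(B\) of axis-aligned trees of depth at most \(n\). We prove that the objective error \(n^{-2/(d+4)+o(1)}\) is attainable, in probability at a random context, if and only if \(B>d/3\). For \(B\le d/3\), one quadratic problem forces a polynomially larger error for all trees and bandwidths. For \(B>d/3\), we construct a deterministic forest that attains the rate without using any fitting data. In contrast, no fixed number of trees attains it with conventional weights on nonempty leaves. The construction is an asymptotic example that shows the lower bound to be sharp, and is not a practical learning method.
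\end{abstract}

\section{Introduction}

We consider a decision maker who sees a vector of features before acting and who has a record of past features and outcomes. A producer, for instance, may look at prices and order books before reserving capacity. A standard approach is to treat the past outcomes as scenarios and to weight each one according to how closely its features resemble the current ones.

Formally, let \(X\in[0,1]^d\) be the features, \(\xi\) the uncertain parameters, and \(c(z,\xi)\) the cost of a decision \(z\in\mathcal Z\). Given an i.i.d.\ sample \(\{(X_i,\xi_i)\}_{i=1}^n\), weighted sample average approximation (SAA) replaces
\[
F(z\mid x)=\mathbb E[c(z,\xi)\mid X=x]
\qquad\text{by}\qquad
\widehat F_n(z\mid x)=\sum_{i=1}^n w_i(x)c(z,\xi_i)
\]
and minimizes the latter \citep{bk}.

\citet{od} construct the weights from learned representations. One of their proposals is to represent a context by its path through a tree and to apply a kernel to the distance between paths. Their Appendix~C.3 proves consistency for a forest with a fixed number of trees, under conditions on tree growth, but gives no rate. In their experiments, routing improves on leaf weights for a single tree, while the two perform alike for a forest of 200 trees. They suggest that averaging over many trees may already provide the smoothing that routing offers.

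In this paper, we ask how much of this averaging routing can replace. Our benchmark is \(n^{-2/(d+4)}\), the optimal rate for estimating a twice differentiable regression function \citep{stone}. Reaching it is a classical reason for preferring a forest to a tree. We therefore look for the smallest number of trees for which the consistency result can be improved to this rate.

Our main contribution is the exact answer. For \(d\ge3\), the Gaussian kernel, and equal mixtures of axis-aligned trees of depth at most \(n\), the number is
\[
\lfloor d/3\rfloor+1 .
\]
Here the problems satisfy the regularity conditions of Assumption~\ref{ass:problem}, the error is measured in probability at a random context, and factors \(n^{o(1)}\) are ignored. We show that (i) with fewer trees, every choice of splits and bandwidths loses a power of \(n\) on one fixed problem, (ii) with this many trees, one deterministic sequence of forests attains the rate on all these problems, and (iii) with conventional weights on nonempty leaves, no fixed number of trees does. For example, two routing trees suffice for five features, but not for six.

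\subsection{Related work}

The closest statistical results concern forests with leaf weights. \citet{scott} showed that averaging shifted histograms reduces their bias. \citet{ag} compared single trees with purely random forests and gave numbers of trees that suffice to match an infinite forest. \citet{mgs} proved that Mondrian forests attain second-order minimax rates in every dimension away from the boundary, whereas a single Mondrian tree need not. The sufficient numbers of trees in these two papers grow as a power of \(n\). We keep the number of trees fixed and optimize over all partitions, so our lower bound does not depend on a splitting rule.

Other work uses the internal nodes of a fitted tree. Hierarchical shrinkage combines the averages over the ancestors of a leaf \citep{hs}. \citet{mahler} fits linear models to an embedding of a weighted path metric and proves Rademacher bounds. Our construction also draws on one contribution from each of several ancestors. It must, however, produce them with nonnegative Gaussian weights on the plain edge count.

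For contextual optimization, \citet{hhl} prove a regret lower bound of order \(n^{-4/(d+4)}\) for nonnegative weights that depend only on the features. They balance the spatial dispersion of the weights against their sum of squares, and our lower bound starts from the same two quantities. That balance does not involve the number of trees. The further loss that we establish comes from the structure of routing distances. We also use the volume bound of \citet{wongkew} for neighborhoods of algebraic sets, and the covering argument in Theorem~3.1 of \citet{od}.

Section~\ref{sec:setting} defines the weights and the assumptions. Section~\ref{sec:results} states and explains the results, and Section~\ref{sec:conclusions} discusses their scope. The appendices contain the proofs.

\section{Contextual SAA with routing forests}
\label{sec:setting}

A tree is a finite binary tree whose nodes are boxes. The root is \([0,1]^d\), and each internal node is divided into two boxes of positive volume by a threshold on one feature. For tree \(b\), let \(\rho_b(x,x')\) be the number of edges between the leaves containing \(x\) and \(x'\). With bandwidths \(h_b>0\), the routing weights of \citet{od} are
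\begin{equation}
\label{eq:weights}
w_{b,i}(x)=\frac{\exp\{-\rho_b(x,X_i)^2/(2h_b^2)\}}{\sum_{k=1}^n\exp\{-\rho_b(x,X_k)^2/(2h_b^2)\}},
\qquad
w_i(x)=\frac1B\sum_{b=1}^B w_{b,i}(x).
\end{equation}
We evaluate them at an independent test context \(X\) through the objective error
\[
\mathcal E_n=\sup_{z\in\mathcal Z}\bigl|\widehat F_n(z\mid X)-F(z\mid X)\bigr|.
\]
The regret of a minimizer of \(\widehat F_n(\cdot\mid X)\) is at most \(2\mathcal E_n\). Throughout, \(d\ge3\) and \(B\) are fixed, \(n\to\infty\), \(\|\cdot\|\) is the Euclidean norm, and \(|A|\) is the volume of a set \(A\).

\begin{assumption}[Admissible forests]
\label{ass:forest}
Each tree has depth at most \(n\). The trees and bandwidths are functions of an independent fitting sample of any size, independent randomization, and the SAA features \(X_1,\ldots,X_n\).
\end{assumption}

\begin{assumption}[Regular problems]
\label{ass:problem}
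The density of \(X\) is Lipschitz and bounded away from zero on \([0,1]^d\). The set \(\mathcal Z\subset\mathbb R^{d_z}\) is nonempty and compact. The cost is bounded and is Lipschitz in \(z\), uniformly in \(\xi\). The function \(F(z\mid\cdot)\) is twice continuously differentiable, with first and second derivatives bounded uniformly in \(z\).
\end{assumption}

\section{Statistical limits}
\label{sec:results}

Put \(s=n^{-1/(d+4)}\). An error of order \(s^2\) calls for weights that spread over a neighborhood of width about \(s\), have norm about \(s^2\), and are centered at \(x\) to within about \(s^2\). The last requirement is the difficult one. It concerns the average of the centroids
\[
m_b(x)=\sum_{i=1}^n w_{b,i}(x)X_i ,
\]
which must follow \(x\) at a resolution much finer than \(s\). We first show when this is impossible and then give a construction for all the remaining cases.

\subsection{A lower bound for small forests}

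Let \(X\) be uniform on \([0,1]^d\), let \(\varepsilon\) be independent and uniform on \([-1,1]\), and set
\begin{equation}
\label{eq:instance}
\xi=(X,\|X\|^2,\varepsilon),\qquad
c(z,\xi)=\|z\|^2-2z^\top\xi,\qquad
\mathcal Z=\{z\in\mathbb R^{d+2}:\|z\|\le d+1\}.
\end{equation}
This problem satisfies Assumption~\ref{ass:problem}. Writing \(\Delta_n=\|\sum_iw_i(X)\xi_i-\mathbb E[\xi\mid X]\|\), its objective error is \(\mathcal E_n=2(d+1)\Delta_n\) and its regret is \(\Delta_n^2\).

\begin{theorem}[Too few trees]
\label{thm:lower}
Let \(1\le B\le d/3\). There is \(\gamma=\gamma(d,B)>0\) such that, for problem~\eqref{eq:instance} and every sequence of forests satisfying Assumption~\ref{ass:forest}, the weights~\eqref{eq:weights} give
\[
\mathbb P\bigl\{\mathcal E_n\le n^{-2/(d+4)+\gamma}\bigr\}\longrightarrow0 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The following informal count explains the number three. A node that holds a fraction \(u\) of the neighborhood can receive a weight of about \(\sqrt u\) before the sampling error becomes too large. After locating two features to relative precision \(r\), a tree can thus still assign a weight \(r\) inside the node. This is just enough to move its centroid by a relative amount \(r\), and locating a third feature leaves too little weight. The relative weights outside the node depend on \(x\) only through the depth of its leaf, which provides one further degree of freedom. A closer analysis of one of the trees shows that the forest has at most \(3B-1\) degrees of freedom, rather than \(3B\).

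Leaf weights, which are uniform over the SAA observations in the target leaf, have none of this freedom. We record the following elementary comparison.

\begin{proposition}[Leaf weights]
\label{prop:leaf}
For every fixed \(B\), the conclusion of Theorem~\ref{thm:lower} holds for equal mixtures of leaf weights, provided that Assumption~\ref{ass:forest} holds and that, with probability tending to one, each target leaf contains an SAA observation.
\end{proposition}

\subsection{A matching forest construction}

All \(3B-1\) degrees of freedom can be used simultaneously.

\begin{theorem}[Enough trees]
\label{thm:upper}
Let \(d\ge3\) and \(B>d/3\). There is a deterministic sequence of forests with \(B\) trees, depth \(O(\sqrt n)\), and a common bandwidth such that, for every problem satisfying Assumption~\ref{ass:problem} and every \(\gamma>0\), the weights~\eqref{eq:weights} give
\[
\mathbb P\bigl\{\mathcal E_n\le n^{-2/(d+4)+\gamma}\bigr\}\longrightarrow1 .
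\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Each tree refines at most two features through a sequence of scales. At every scale it sets aside small regions, which we call hubs, and it places the remaining contexts in very deep leaves. A context then gives almost all its weight to the hubs along its own path. The positions and volumes of the hubs control the forest centroid modulo a subspace of dimension at most \(B\). The depths of the \(B\) target leaves control the remaining directions.

For problem~\eqref{eq:instance}, the two theorems also determine when the regret can be \(n^{-4/(d+4)+o(1)}\) in probability. This happens exactly when \(B>d/3\).

\section{Conclusions}
\label{sec:conclusions}

Under Assumptions~\ref{ass:forest} and~\ref{ass:problem} and for \(d\ge3\), an equal mixture of Gaussian routing weights can attain the second-order exponent exactly when it has more than \(d/3\) trees. Routing can therefore do the work of an unbounded number of conventional trees, but the number of routing trees must still grow linearly with the dimension.

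The results describe what the weight construction can achieve with the best possible trees. They do not show that CART finds such trees. The target leaves in our construction are usually empty, so it also lies outside the sufficient conditions of \citet{od}. We have not optimized the factor \(n^{o(1)}\) or the small exponent in Theorem~\ref{thm:lower}. We leave open the exact rate below the threshold, as well as the thresholds for expected regret, for other kernels, and for shallow trees.

\appendix

\section{Proofs for the lower bounds}
\label{app:lower}

We use two published facts. First, a log-concave density on \(\mathbb R\) with standard deviation \(\sigma\) is bounded by \(1/\sigma\) \citep[Lemma~5.5]{lv}. Second, for a nonzero real polynomial in \(k\) variables of degree at most \(D\), the points of \([0,1]^k\) within distance \(\delta\le1\) of its zero set have volume at most \(C_kD^k\delta\) \citep{wongkew}.

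\subsection{The weights outside a node}

Fix the SAA features, a tree of depth at most \(n\), and a bandwidth \(h\). Let \(A\) be a node that does not contain all the SAA features. For \(x\in A\), let \(a(x)\in[1,2n]\) be the smallest routing distance from \(x\) to an SAA feature outside \(A\). Every path leaving the subtree of \(A\) passes through its root. Hence \(\rho(x,X_i)=a(x)+D_i\) for \(X_i\notin A\), where the \(D_i\ge0\) do not depend on \(x\) and have minimum zero. The renormalized weights outside \(A\) and their centroid are thus \(\mu(a(x))\) and \(g_A(a(x))\), where
\[
\mu_i(a)\propto\exp\{-(a+D_i)^2/(2h^2)\},\qquad g_A(a)=\sum_{i:X_i\notin A}\mu_i(a)X_i .
\]

\begin{lemma}[Polynomial approximation]
\label{lem:curve}
For large \(n\), the range \([1,2n]\) can be covered by \(O(\log^2n)\) intervals with two properties. On each interval, \(\|\mu(a)-\mu(a')\|_1\le1\), and each coordinate of \(g_A\) is within \(n^{-2}\) of a polynomial of degree \(O(\log n)\). The constants are absolute.
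\end{lemma}

\begin{proof}
Use intervals \([a_0,a_0+\delta/2]\) with \(\delta=a_0/(40\log n)\). On such an interval, an index with \(a_0D_i/h^2>4\log n\) has weight at most \(n^{-4}\). Deleting these indices and renormalizing changes \(\mu\) by at most \(2n^{-3}\) in \(\ell_1\) and gives
\[
\widetilde\mu_i(a)=\frac{\widetilde\mu_i(a_0)\exp\{-(a-a_0)D_i/h^2\}}{\sum_k\widetilde\mu_k(a_0)\exp\{-(a-a_0)D_k/h^2\}}.
\]
For complex \(a\) with \(|a-a_0|\le\delta\), each exponential is within \(\exp(1/10)-1<1/9\) of one. So \(\widetilde\mu\) is analytic on this disc and \(\|\widetilde\mu(a)-\widetilde\mu(a_0)\|_1\le1/4\), which proves the first property. By Cauchy's estimate, the Taylor polynomial of degree \(p\) has \(\ell_1\) error at most \(2^{-p}\) on the interval. Taking \(p=\lceil3\log_2n\rceil\) proves the second.
\end{proof}

\subsection{Choosing one node in each tree}

A \emph{shape path} is a coordinatewise nondecreasing sequence in \([0,\infty)^d\) that starts at zero, changes at most one coordinate per step, and tends to infinity in every coordinate. It will record the logarithmic side lengths of the nodes containing a context. For an element \(\theta\), let \(\theta_{(k)}\) be its \(k\)-th largest coordinate. Let \(\theta^r\) be the first element with \(\|\theta\|_1\ge2r\).

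\begin{lemma}[Unresolved features]
\label{lem:paths}
Let \(d\ge3B\). There is an integer \(r_*=r_*(B)\ge5\) with the following property. For any \(B\) shape paths, indexed by \(b\), there are \(e\in\{0,1\}\), a set \(I\) of \(B+e+1\) coordinates, integers \(1\le r_b\le r_*\), and integers \(0\le y_j<r_*\) such that, for all \(j\in I\),
\begin{equation}
\label{eq:pattern}
\theta^{r_b}_{b,j}\le y_j\quad(b\ge1),\qquad
r_b\ge y_j+1\quad(b\ge2),\qquad
r_1+e\,\theta^{r_1}_{1,j}\ge y_j+1 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{A common level.} Fix one path and an integer \(\sigma\ge1\). Suppose that \(y\ge2\sigma\) and \(\theta^{y+\sigma}_{(3)}>y\), and let \(\theta\) be the last element with \(\theta_{(3)}\le y\). Its successor has three coordinates above \(y\), so \(\theta_{(2)}>y\). Since \(\theta\) precedes \(\theta^{y+\sigma}\),
\[
2y+\theta_{(3)}<\|\theta\|_1<2y+2\sigma .
\]
Thus \(\theta\) is the last element with \(\theta_{(3)}<2\sigma\), which does not depend on \(y\). All such \(y\) therefore lie in one open interval of length \(\sigma\). Consequently, among any \(B\) integers \(y\ge2\sigma\) spaced \(\sigma\) apart, there is one for which
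\begin{equation}
\label{eq:level}
\theta_b^{y+\sigma}\text{ has at most two coordinates above }y,\qquad b=2,\ldots,B .
\end{equation}
Put \(T=2B+6\), \(Y=(B+2)(2T+2)\), and \(r_*=Y+B+2\).

\emph{The first path is unbalanced.} Suppose that path 1 has an element \(\theta\) with \(\theta_{(2)}\le Y\) and \(\theta_{(1)}-\theta_{(2)}\ge T\). Take \(\sigma=1\) and choose \(y\in\lceil\theta_{(2)}\rceil+\{2,\ldots,B+1\}\) satisfying~\eqref{eq:level}. We have \(\|\theta\|_1/2\ge\theta_{(2)}+B+3\ge y+1\). Hence \(\theta_1^{y+1}\le\theta\), so \(\theta_1^{y+1}\) has at most one coordinate above \(y\). At least \(d-(2B-1)\ge B+1\) coordinates are then at most \(y\) in every \(\theta_b^{y+1}\). Choose \(I\) among them, with \(e=0\), \(r_b=y+1\), and \(y_j=y\).

\emph{The first path is balanced.} Suppose that there is no such element. Take \(\sigma=2T+2\) and choose \(y\in\{2\sigma,3\sigma,\ldots,(B+1)\sigma\}\) satisfying~\eqref{eq:level}. Set \(e=1\), \(r_1=y+1\), and \(r_b=y+\sigma\) for \(b\ge2\). Since \(d-2(B-1)\ge B+2\), we can choose \(I\) so that \(\theta^{r_b}_{b,j}\le y\) for \(j\in I\) and \(b\ge2\).

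Let \(\theta\) be the last element of path 1 with \(\theta_{(2)}\le y+T+1\). Then \(\theta_{(2)}\le Y\) and \(\theta_{(1)}>y+T+1\). As \(\theta_{(1)}-\theta_{(2)}<T\), we obtain \(\theta_{(2)}>y+1\) and \(\theta_{(1)}<y+\sigma-1\). In particular, \(\theta_1^{r_1}\le\theta\). The integers \(y_j=\max\{y,\lceil\theta^{r_1}_{1,j}\rceil\}\) are therefore at most \(y+\sigma-1\), and they satisfy~\eqref{eq:pattern}.
\end{proof}

\subsection{Proof of the lower bound for small forests}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set \(s=n^{-1/(d+4)}\), \(\kappa=s^{-1/r_*}\), and \(\Lambda=\kappa^{1/(2d+8)}\). Since \(\Lambda\) is a positive power of \(n\), it suffices to show that \(\mathbb P\{\Delta_n\le\Lambda^{1/2}s^2\}\to0\).

\emph{The accurate contexts.} Given the forest and the SAA features, let \(G\) be the set of \(x\) such that, for all \(b\),
\begin{equation}
\label{eq:good}
\Bigl\|\frac1B\sum_{b'}m_{b'}(x)-x\Bigr\|\le\Lambda s^2,\qquad
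\sum_iw_{b,i}(x)\|X_i-x\|^2\le\Lambda^2s^2,\qquad
\|w_b(x)\|\le\Lambda s^2 .
\end{equation}
If \(\Delta_n\le\Lambda^{1/2}s^2\), the first condition holds at \(x=X\). So does the second for large \(n\), because \(w_{b,i}\le Bw_i\) and
\[
\sum_iw_i\|X_i-x\|^2=\Bigl(\sum_iw_i\|X_i\|^2-\|x\|^2\Bigr)-2x^\top\Bigl(\sum_iw_iX_i-x\Bigr).
\]
If the third condition fails, then \(\|w\|>\Lambda s^2/B\). Conditionally on the weights, \(\sum_iw_i\varepsilon_i\) is log-concave with standard deviation \(\|w\|/\sqrt3\). Its absolute value is then at most \(\Lambda^{1/2}s^2\) with probability \(O(\Lambda^{-1/2})\). It remains to prove that \(\mathbb E|G|\to0\).

With probability tending to one, every box \(R\) contains at most \(4n\max\{|R|,s^{d+2}\}\) SAA features. To see this, enlarge \(R\) to a box with corners in \(n^{-1}\mathbb Z^d\), which adds at most \(2d/n\) to its volume. Since \(ns^{d+2}=s^{-2}\) is a power of \(n\), Chernoff's inequality and a union bound over at most \((n+1)^{2d}\) boxes apply. We work on this event. For \(x\in G\), the Cauchy--Schwarz inequality gives
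\begin{equation}
\label{eq:boxweight}
\sum_{i:X_i\in R}w_{b,i}(x)\le2\Lambda\max\bigl\{(|R|/s^d)^{1/2},s\bigr\}.
\end{equation}

\emph{The elongated nodes.} For a box \(A\) with side lengths \(\ell_j(A)\), define
\[
\theta_j(A)=\max\{0,\log_\kappa(s/\ell_j(A))\}.
\]
Let \(A\) be a node of tree \(b\) with \(\|\theta(A)\|_1\ge2\), and let \(x\in G\cap A\). Let \(R_x\) be the cube of side \(8\Lambda s\) centered at \(x\). By~\eqref{eq:good}, the weight outside \(R_x\) is at most \(1/16\). Since \(|A\cap R_x|\le(8\Lambda s)^d\kappa^{-2}\), the weight of \(A\cap R_x\) is \(o(1)\) by~\eqref{eq:boxweight}. For large \(n\), therefore,
\begin{equation}
\label{eq:outside}
\sum_{i:X_i\in R_x\setminus A}w_{b,i}(x)\ge\frac78 .
\end{equation}
If \(x,x'\in G\cap A\) and \(a(x),a(x')\) lie in the same interval of Lemma~\ref{lem:curve}, then \(R_x\) and \(R_{x'}\) intersect. Otherwise their outside weights would be at \(\ell_1\) distance at least \(3/2\). Thus \(G\cap A\) is covered by \(O(\log^2n)\) cubes of side \(8\Lambda s\).

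Call a node \emph{elongated} if \(\|\theta(A)\|_1\ge2\) and one of its sides exceeds \(\Lambda^2s\). The set \(G\) occupies a fraction \(O(\Lambda^{-1}\log^2n)\) of such a node. The maximal elongated nodes of a tree are disjoint. Removing from \(G\) all elongated nodes of all trees thus removes a volume \(o(1)\).

\emph{The selected nodes.} Continue each tree below its leaves by bisecting the coordinates cyclically forever, without changing the weights. The vectors \(\theta(A)\) of the boxes containing \(x\) then form a shape path. Let \(A_b^r(x)\) be the first of these boxes in tree \(b\) with \(\|\theta(A)\|_1\ge2r\). For fixed \(b\) and \(r\), these boxes partition the cube. Remove also every \(x\) that, for some \(b\), \(j\), and \(1\le r\le r_*\), lies within \(\kappa^{-1/2}\ell_j(A_b^r(x))\) of a face of \(A_b^r(x)\) orthogonal to coordinate \(j\). This removes a volume \(O(\kappa^{-1/2})\). Let \(G'\) be the remaining set.

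Let \(x\in G'\) and \(A=A_b^r(x)\), with \(1\le r\le r_*\). If \(A\) is contained in a leaf, then \(m_b\) is constant on \(A\). Otherwise \(A\) is an internal node that is not elongated, so \(\ell_j(A)\le\Lambda^2s\kappa^{-\theta_j(A)}\) for all \(j\). By~\eqref{eq:boxweight} and \(s=\kappa^{-r_*}\), its weight \(\omega=\omega(x)\) is at most \(2\Lambda^{d+1}\kappa^{-r}\). With \(g=g_A(a(x))\), we have \(m_b(x)=(1-\omega)g+\omega x^{\mathrm{in}}\) for some \(x^{\mathrm{in}}\in A\). Jensen's inequality, \eqref{eq:good}, and~\eqref{eq:outside} give \(\|g-x\|\le2\Lambda s\). Writing \(o_A\) for the center of \(A\), we obtain
\begin{align}
|m_{b,j}(x)-g_j|&\le4\Lambda^{d+3}s\kappa^{-r},\label{eq:one}\\
|m_{b,j}(x)-(1-\omega)g_j-\omega o_{A,j}|&\le4\Lambda^{d+3}s\kappa^{-r-\theta_j(A)}.\label{eq:two}
\end{align}
The first approximation has the single parameter \(a\). The second is more accurate along short sides, but has the two parameters \(a\) and \(\omega\).

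\emph{The dimension count.} Lemma~\ref{lem:paths} assigns to each \(x\in G'\) one of a bounded number of patterns \((e,I,(r_b),(y_j))\). Fix a pattern and the coordinates outside \(I\). Divide the resulting affine space into a grid of tiles with sides
\[
L_j=s\kappa^{-y_j-1/2},\qquad j\in I .
\]
Consider a tile that contains a point \(x^0\in G'\) with this pattern, and put \(A_b=A_b^{r_b}(x^0)\). By~\eqref{eq:pattern}, \(\kappa^{-1/2}\ell_j(A_b)\ge L_j\) for \(j\in I\). The definition of \(G'\) then shows that the whole tile lies in every \(A_b\).

For any \(x\in G'\) in the tile, approximate \(m_b(x)\) by~\eqref{eq:one}, except that we use~\eqref{eq:two} for \(b=1\) when \(e=1\). If \(A_b\) is contained in a leaf, use the constant value of \(m_b\). By~\eqref{eq:pattern}, the error in coordinate \(j\in I\) is at most \(4\Lambda^{d+3}\kappa^{-1/2}L_j=4L_j/\Lambda\). Next replace each \(g_{A_b}\) by a polynomial from Lemma~\ref{lem:curve}, and use the first condition in~\eqref{eq:good}. Both \(n^{-2}\) and \(\Lambda s^2\) are at most \(L_j/\Lambda\), because \(y_j+1\le r_*\).

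Rescale the tile to \([0,1]^{k+1}\), where \(k=B+e\). We have shown that its points in \(G'\) lie within \(O(1/\Lambda)\) of the images of \(O(\log^{2B}n)\) polynomial maps \(\mathbb R^k\to\mathbb R^{k+1}\) of degree at most \(p=O(\log n)\). For some \(D=O(p^k)\), we have \(\binom{D+k+1}{k+1}>\binom{Dp+k}{k}\). Composition with any one of these maps therefore annihilates a nonzero polynomial of degree at most \(D\), whose zero set contains the image. By Wongkew's bound, \(G'\) occupies at most a fraction \(\Lambda^{-1}(\log n)^{O(1)}=o(1)\) of the tile.

All the constants depend only on \(d\) and \(B\). Summing over the tiles, integrating over the coordinates outside \(I\), and summing over the patterns gives \(|G'|=o(1)\), and hence \(\mathbb E|G|\to0\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:leaf}]
Take \(r_*=5\) and restrict \(G\) to contexts whose target leaves are nonempty. The preceding proof up to~\eqref{eq:outside} uses neither \(d\ge3B\) nor the form of the weights. A target leaf \(A\) carries all the weight of its tree, so~\eqref{eq:outside} forces \(\|\theta(A)\|_1<2\) for \(x\in G\). All its sides thus exceed \(s\kappa^{-2}\). Except for a set of volume \(O(1/\kappa)\), each \(x\in G\) therefore lies in a grid cube of side \(s\kappa^{-3}\) on which all the \(m_b\) are constant. The first condition in~\eqref{eq:good} holds on at most a fraction \((2\Lambda s\kappa^3)^d=o(1)\) of such a cube.
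\end{proof}

\section{Construction of the forest}
\label{app:upper}

Here \(3\le d\le3B-1\), so \(B\ge2\). We first specify the hubs and their intended weights, and then build trees that produce these weights. The auxiliary symbols of Appendix~\ref{app:lower} are redefined.

\subsection{Notation used in the construction}

Divide \([0,1]^d\) into cubic \emph{cells} of side \(s\), where \(s\) is a power of \(1/2\) within a factor two of \(n^{-1/(d+4)}\). All cells are treated alike. We describe one of them, rescaled to \([0,1]^d\).

Fix \(0<\gamma<1/(d+4)\) and \(0<\eta<1/10\). Fix a power \(\ell\) of \(1/2\) such that \(\ell/\eta\) is sufficiently small in terms of \(d\) and \(B\). The constants in \(O(\ell)\) and \(O(\ell/\eta)\) depend only on \(d\) and \(B\), while other constants may also depend on \(\gamma,\eta,\ell\). Divide the cell into cubes of side \(\ell\). Those with centers in \([4\eta,1-4\eta]^d\) are the \emph{blocks} \(Q_1,\ldots,Q_M\), with centers \(x_1,\ldots,x_M\). They cover all but a volume \(10d\eta\). Define the constants
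\[
K=\lceil M/\gamma\rceil,\qquad t_q=1+q/K,\qquad
\lambda=\frac{\gamma}{4KM+2M^2+4},\qquad k_*=\lceil1/\lambda\rceil+1,
\]
and, for large \(n\),
\[
L=\lceil\lambda\log_2n\rceil,\quad\kappa=2^L,\quad P=\lceil L/\sqrt{\log L}\rceil,\quad
\mathcal S=\{0,\ldots,P\}\cup\{L,\ldots,L+P\}.
\]
Thus \(n\le\kappa^{k_*-1}=O(n^{1+\lambda})\). A \emph{pixel} is a grid cube of side \(\kappa^{-k_*}\).

Partition the features into possibly empty sets \(J_0,\ldots,J_B\), where \(J_0\) has at most \(B-1\) elements and each other set has at most two. Let \(v_1\) be the sum of the unit vectors of the first elements of the nonempty sets among \(J_1,\ldots,J_B\). Let \(v_2,\ldots,v_B\) be the unit vectors of the elements of \(J_0\), followed by zero vectors if necessary. These vectors are orthogonal. Let \(V\) be their span, and write \(\equiv\) for congruence modulo \(V\).

Let \([y]_J\) be the vector \(y\) with the coordinates outside \(J\) set to zero. With \(\mathbf 1\) the vector of ones, put \(o_1=-\eta\mathbf 1\) and \(o_b=\eta\mathbf 1/(B-1)\) for \(b\ge2\). On \(Q_q\), the target for the centroid of tree \(b\) is
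\begin{equation}
\label{eq:target}
\tau_{b,q}(y)=x_q+o_b+B[y-x_q]_{J_b},\qquad\text{so that}\qquad\sum_b\tau_{b,q}(y)\equiv By .
\end{equation}

For a finite sum \(E(u)=\sum_\nu E_\nu2^{\nu u}\) with coefficients in \(\mathbb R^d\), we call \(\sum_\nu\|E_\nu\|\) its \emph{size}.

\begin{lemma}[Approximation with small exponents]
\label{lem:taylor}
Fix \(C\). If \(E\) has size at most \(S\) and all its exponents satisfy \(|\nu|\le C\), then, for large \(n\), there are \(r_0,\ldots,r_P\in\mathbb R^d\) with \(\|r_e\|\le n^{o(1)}S\) and
\[
\sup_{|u|\le1}\Bigl\|E(u)-\sum_{e=0}^Pr_e2^{eu/L}\Bigr\|\le n^{-2}S .
\]
\end{lemma}

\begin{proof}
By linearity, it suffices to treat \(2^{\nu u}=\zeta^{\nu L}\), where \(\zeta=2^{u/L}\) and \(|\zeta-1|\le1/L\). Use the Taylor polynomial \(\sum_{i\le P}\binom{\nu L}{i}(\zeta-1)^i\). For \(i\le L\), we have \(|\binom{\nu L}{i}|\le((C+1)L)^i/i!\). The Lagrange remainder is thus at most \(2^{C+1}(C+1)^{P+1}/(P+1)!\), which is below \(n^{-2}\) because \(P\log P/L\to\infty\). After expansion in powers of \(\zeta\), the absolute coefficients sum to at most \((P+1)(6(C+1)L/P)^P=\exp(o(L))\).
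\end{proof}

\subsection{The hubs}

Fix a tree and omit its index from \(J_b\), \(v_b\), \(o_b\), and \(\tau_{b,q}\). For \(0\le k\le k_*\), the \emph{columns of level \(k\)} are obtained by dividing the cell into intervals of length \(\kappa^{-k}\) along the coordinates in \(J\). Let \(y^k\) be the center of the level-\(k\) column containing \(y\), and put \(k'=\max\{k-1,0\}\).

A column of level \(k\) has one hub \(H\) for each \(e\in\mathcal S\) and each block \(Q_p\) that it meets in positive volume. A hub is specified by an integer \(D_H\), a volume \(|H|\), and a centroid \(g_H\). We set
\begin{equation}
\label{eq:hub}
D_H=(4Kp+k')L+e,\qquad |H|=(1+\alpha_H)\,\kappa^{-4Kp-2p^2-2k'}\,2^{-et_p}.
\end{equation}
At level zero, \(\alpha_H=0\), and \(g_H\) equals \(x_p+2o-\eta v\) for \(e\le P\) and \(x_p+2o+\eta v\) for \(e\ge L\). At level \(k\ge1\),
\[
g_H=x_p+[y^k-x_p]_J+\beta_H,\qquad [\beta_H]_J=0 .
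\]
Then \(g_H-\tau_p(y^k)=\delta_p(y^k)+\beta_H\), where
\[
\delta_p(y)=-o-(B-1)[y-x_p]_J .
\]

We determine \(\alpha_H\) and \(\beta_H\) from a \emph{correction} \(r_H\in\mathbb R^d\), with \(\|r_H\|\le2B\ell\), so that
\begin{equation}
\label{eq:control}
(1+\alpha_H)\bigl(g_H-\tau_p(y^k)\bigr)\equiv\delta_p(y^k)+r_H .
\end{equation}
To do so, note that all coordinates of \(\delta=\delta_p(y^k)\) have absolute values in \([\eta/(2B),2\eta]\). If \(J\) has a second element \(j\), take \(\alpha_H=r_{H,j}/\delta_j\), and otherwise take \(\alpha_H=0\). Subtract from \(r_H-\alpha_H\delta\) the multiple of \(v_1\) that cancels its first coordinate in \(J\), if there is one. The result vanishes on \(J\), and we take it to be \((1+\alpha_H)\beta_H\). This gives~\eqref{eq:control} with \(\alpha_H=O(\ell/\eta)\) and \(\beta_H=O(\ell)\). In particular, every hub has \(|\alpha_H|\le1/2\) and \(g_H\in[\eta,1-\eta]^d\).

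Let \(y\) be the center of a pixel in \(Q_q\), and let \(\mathcal H(y)\) contain the hubs of all the columns containing \(y\). There are \(O(P)\) of them. For \(u\in[-1,1]\) and \(t=t_q+u/L\), define the intended weights and their centroid by
\[
\pi_H=\frac{|H|\,2^{D_Ht}}{\sum_{H'\in\mathcal H(y)}|H'|\,2^{D_{H'}t}},\qquad
\overline m_b(y,u)=\sum_{H\in\mathcal H(y)}\pi_Hg_H .
\]

\begin{proposition}[Centering the intended weights]
\label{prop:hubs}
For large \(n\), the corrections can be chosen so that the following holds, uniformly over the pixel centers \(y\) in the blocks. There are \(u_1(y),\ldots,u_B(y)\in[-1,1]\) with
\[
\Bigl\|\frac1B\sum_b\overline m_b(y,u_b(y))-y\Bigr\|\le n^{-1/2+o(1)},
\]
and in each tree \(\sum_{H\in\mathcal H(y)}\pi_H^2/|H|\le n^{4\gamma}\).
\end{proposition}

\begin{proof}
\emph{The relative weights.} Let \(y\in Q_q\) and put \(\omega_k=\kappa^{-k'(1-q/K)}\). Substitution in~\eqref{eq:hub} gives \(|H|2^{D_Ht}=\kappa^{2q^2}2^{4Kqu}W_H(u)\), where
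\begin{equation}
\label{eq:relative}
W_H(u)=(1+\alpha_H)\,\omega_k\,\kappa^{-2(p-q)^2}\,2^{e(q-p)/K}\,2^{(4K(p-q)+k'+e/L)u}.
\end{equation}
The coefficients of \(u\) in the exponents are bounded by a constant. Call a hub \emph{active} if \(p=q\). Since \(e\le2L\) and \(q/K\le1/2\), an inactive hub has \(W_H\) of size at most \(2\omega_k/\kappa\). Without the factors \(1+\alpha_H\), the active hubs of level \(k\) have total weight
\[
G_k(u)=\omega_k\sum_{e\in\mathcal S}2^{(k'+e/L)u}.
\]
We use this formula also for \(k=k_*+1\). Note that \(G_0=G_1\ge1\) and that \(\omega_{k+1}\le\kappa^{-1/2}\omega_k\) for \(k\ge1\). Moreover,
\begin{equation}
\label{eq:slack}
\max\{\omega_{k-1}/\kappa,\ \kappa^{-(k-1)},\ \omega_{k+1}\}\le\kappa^{-1/K}\omega_k,\qquad k\ge2 .
\end{equation}

\emph{The corrections.} We proceed by induction on \(k\ge1\), treating all columns and blocks of one level before the next. Fix a level-\(k\) column and a block \(Q_q\) that it meets. Let \(r_e\), \(e\in\mathcal S\), be the corrections of its active hubs. Sums below run over the hubs of this column and of the columns containing it. Define
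\begin{align*}
S_k(u)&=\sum_{\text{level}<k}W_H(u)\bigl(g_H-\tau_q(y^k)\bigr)+\bigl(G_k(u)+G_{k+1}(u)\bigr)\delta_q(y^k),\\
R_k(u)&=S_k(u)+\omega_k\sum_{e\in\mathcal S}2^{(k'+e/L)u}r_e .
\end{align*}
The sum \(S_k\) is already determined by the lower levels. By~\eqref{eq:control},
\begin{equation}
\label{eq:residual}
R_k\equiv\sum_{\substack{\text{level}<k,\text{ or}\\\text{active of level }k}}W_H\bigl(g_H-\tau_q(y^k)\bigr)+G_{k+1}\delta_q(y^k).
\end{equation}
Thus \(R_k\) is the centering error so far, together with the anticipated contribution of the next level. We choose the \(r_e\) so that
\begin{equation}
\label{eq:induction}
\operatorname{dist}(R_k(u),V)\le k/n,\qquad|u|\le1 .
\end{equation}

For \(k=1\), each active hub of level zero has \(g_H-\tau_q(y^1)\equiv o-B[y^1-x_q]_J\). Therefore
\[
S_1\equiv-(2B-1)G_1[y^1-x_q]_J+E_1,
\]
where \(E_1\) collects the inactive hubs of level zero and \(G_2\delta_q(y^1)\). It has size at most \(n^{o(1)}\kappa^{-1/2}\). Start with \(r_e=(2B-1)[y^1-x_q]_J\) for all \(e\in\mathcal S\). For \(e\le P\), add the coefficients that Lemma~\ref{lem:taylor} gives for \(-E_1\). These additions are \(o(1)\), so \(\|r_e\|\le2B\ell\) and~\eqref{eq:induction} holds.

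For \(k\ge2\), applying~\eqref{eq:residual} at level \(k-1\) gives \(S_k\equiv R_{k-1}+E_k\), with
\begin{align*}
E_k={}&\sum_{\text{inactive of level }k-1}W_H\bigl(g_H-\tau_q(y^{k-1})\bigr)
+\sum_{\text{level}<k}W_H\bigl(\tau_q(y^{k-1})-\tau_q(y^k)\bigr)\\
&+G_k\bigl(\delta_q(y^k)-\delta_q(y^{k-1})\bigr)+G_{k+1}\delta_q(y^k).
\end{align*}
Since \(\|y^k-y^{k-1}\|\le\kappa^{-(k-1)}\), inequality~\eqref{eq:slack} bounds the size of \(E_k\) by \(n^{o(1)}\kappa^{-1/K}\omega_k\). Obtain \(r_0,\ldots,r_P\) by applying Lemma~\ref{lem:taylor} to \(-2^{-k'u}E_k(u)/\omega_k\), and set the other corrections to zero. They are \(o(1)\), and~\eqref{eq:induction} follows.

\emph{The centroid of one tree.} At a pixel center, \(\tau_q(y^{k_*})=\tau_q(y)\). Also \(\omega_{k_*}\le n^{-1/2}\) and \(\sum_HW_H\ge1\). Hence~\eqref{eq:residual} and~\eqref{eq:induction} give
\begin{equation}
\label{eq:fine}
\operatorname{dist}\bigl(\overline m_b(y,u)-\tau_{b,q}(y),V\bigr)\le n^{-1/2+o(1)},\qquad|u|\le1 .
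\end{equation}
The active hubs of level zero have total weight \(G_1\) and centroid \(x_q+2o_b+\eta\psi(u)v_b\), where \(\psi(u)=(2^u-1)/(2^u+1)\). Those of level one have total weight \((1+O(\ell/\eta))G_1\) and centroid \(x_q+O(\ell)\). All other hubs have total weight \(o(1)\). For large \(n\), it follows that
\begin{equation}
\label{eq:coarse}
\overline m_b(y,u)=x_q+o_b+\tfrac12\eta\psi(u)v_b+O(\ell).
\end{equation}

\emph{The centroid of the forest.} Put \(\Phi(u_1,\ldots,u_B)=\sum_b\overline m_b(y,u_b)-By\), and fix \(u_b=0\) whenever \(v_b=0\). Since \(\sum_bo_b=0\), equation~\eqref{eq:coarse} gives
\[
v_b^\top\Phi=\tfrac12\eta\psi(u_b)\|v_b\|^2+O(\ell).
\]
For each \(v_b\ne0\), this continuous function is negative on the face \(u_b=-1\) and positive on the face \(u_b=1\), because \(\psi(\pm1)=\pm1/3\) and \(\ell/\eta\) is small. The Poincar\'e--Miranda theorem states that continuous functions on a cube with these sign conditions have a common zero \citep{kulpa}. At this zero, \(\Phi\) is orthogonal to \(V\). By~\eqref{eq:target} and~\eqref{eq:fine}, it is also within \(n^{-1/2+o(1)}\) of \(V\). This proves the first assertion.

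\emph{The squared weights.} We have \(\pi_H\le W_H=O(\omega_k)\) and \(|H|\ge\frac12\kappa^{-4KM-2M^2-4-2k'}\). The choice of \(\lambda\) and the bound \(q/K\le\gamma\) give
\[
\sum_H\pi_H^2/|H|\le n^{\gamma+o(1)}\kappa^{2\gamma(k_*-1)}\le n^{4\gamma}.\qedhere
\]
\end{proof}

\subsection{Proof of the matching upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{The partition.} We may increase the depth of any box by \emph{padding}, that is, by repeatedly cutting off a thin slice that becomes a leaf. We make the total volume of all such slices at most \(n^{-2}\), and small enough that every other box keeps a positive volume. With probability \(1-O(1/n)\), they contain neither \(X\) nor an SAA feature, and we disregard them.

Put \(\Gamma=\lceil\log^2n\rceil\). For tree \(b\), choose a feature \(j_*\notin J_b\), which is possible since \(d\ge3\). Bisect the cube repeatedly to obtain the cells, and treat each cell as a column of level zero. A column of level \(k\) is processed in three steps.
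\begin{enumerate}
\item Pad it with \(\Gamma\) splits.
\item For each of its hubs, cut one slab of thickness \(L^{-2}\) from each of the two ends of the remaining box in direction \(j_*\).
\item Divide the remainder by a balanced tree of splits along the columns of level \(k+1\), or along the pixels if \(k=k_*\).
\end{enumerate}
The slabs stay within \(O(P/L^2)=o(1)\) of the boundary of the cell, so they do not meet the blocks.

In each of the two slabs of a hub \(H\), use at most \(2d\) splits to isolate a box that spans the thickness of the slab and is centered at \(g_H\) in all coordinates other than \(j_*\). Such a box can have any volume up to \(L^{-2}\eta^d\kappa^{-2k}\), whereas \(|H|\le2\kappa^{-4K-2k}\). Since \(g_H\) lies between the slabs, we can choose the two volumes so that the union of the boxes has volume \(|H|\) and centroid \(g_H\). We identify \(H\) with this union. So far, the depth is \(O(\Gamma)\).

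\emph{The depths.} Put \(a_0=\lceil\sqrt n\rceil\) and \(h^2=a_0/\log2\). If the slab of a box of \(H\) was cut from a node of depth \(f\), pad that box to depth \(2f+\Gamma-D_H\). This is possible because \(D_H=O(\log n)\). Pad a pixel with center \(y\in Q_q\) to depth \(a-\Gamma\), where
\[
a=\lfloor a_0t\rfloor,\qquad t=t_q+u_b(y)/L\in[1,2].
\]
Pad all the remaining boxes to depth \(a_0\). The tree has depth at most \(2a_0\).

Let \(x\) lie in the pixel with center \(y\in Q_q\). For a box of \(H\in\mathcal H(y)\), the lowest common ancestor with \(x\) has depth \(f\), so the routing distance is exactly \(a-D_H\). For any other hub, the lowest common ancestor has depth at most \(f-\Gamma\) by step~1, so the distance is at least \(a-D_H+2\Gamma\ge a+\Gamma\). Every other leaf, except that of \(x\), is at distance at least \(a+a_0-O(\Gamma)\ge a+\Gamma\). The pixel of \(x\) has volume at most \(n^{-d}\), and it contains no SAA feature with probability \(1-o(1)\).

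\emph{The weights.} The kernel at distance \(\rho\) is \(2^{-\rho^2/(2a_0)}\). After division by its value at \(a\), it equals \(2^{D_Ht}(1+O(\Gamma/\sqrt n))\) on each \(H\in\mathcal H(y)\). At all the other SAA features it is at most \(2^{-\Gamma}\). Define
\[
\chi=\sum_{H\in\mathcal H(y)}2^{D_Ht}\,\mathbf 1_H,\qquad
\widetilde w_{b,i}=\frac{\chi(X_i)}{\sum_k\chi(X_k)} .
\]
When the denominator is positive, it is at least one. In that case,
\[
\|w_b(x)-\widetilde w_b\|_1=O(\Gamma/\sqrt n+n2^{-\Gamma})=o(s^2).
\]
Since the cost is bounded, it suffices to analyze \(\widetilde w=B^{-1}\sum_b\widetilde w_b\).

\emph{The objective error.} We now return to the original coordinates, while \(|H|\) still denotes the volume relative to the cell. The density varies by a factor \(1+O(s)\) over the cell. Hence \(\mathbb E[\chi(X_1)X_1]/\mathbb E\chi(X_1)\) is within \(O(s^2)\) of the point corresponding to \(\overline m_b(y,u_b(y))\). Proposition~\ref{prop:hubs} also gives
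\[
\frac{\mathbb E\chi(X_1)^2}{n(\mathbb E\chi(X_1))^2}
=O\Bigl(\frac1{ns^d}\sum_H\frac{\pi_H^2}{|H|}\Bigr)=O(s^4n^{4\gamma})=o(1).
\]
By Chebyshev's inequality, \(\sum_k\chi(X_k)/(n\mathbb E\chi(X_1))\to1\) in probability, and the centroid of \(\widetilde w_b\) is within \(O_p(s^2n^{2\gamma})\) of its population value. By Markov's inequality, \(\|\widetilde w_b\|=O_p(s^2n^{2\gamma})\). Averaging over the trees and using the first assertion of Proposition~\ref{prop:hubs}, we obtain
\[
\Bigl\|\sum_i\widetilde w_iX_i-x\Bigr\|+\|\widetilde w\|=O_p(s^2n^{2\gamma}).
\]
The weights \(\widetilde w\) are supported within distance \(\sqrt d\,s\) of \(x\). A second-order Taylor expansion therefore yields
\[
\sup_z\Bigl|\sum_i\widetilde w_iF(z\mid X_i)-F(z\mid x)\Bigr|=O_p(s^2n^{2\gamma}).
\]
Conditionally on the SAA features, apply Hoeffding's inequality at each point of a \(1/n\)-net of \(\mathcal Z\) of polynomial size, as in \citet[Theorem~3.1]{od}. The Lipschitz condition on the cost then gives
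\[
\sup_z\Bigl|\sum_i\widetilde w_i\bigl(c(z,\xi_i)-F(z\mid X_i)\bigr)\Bigr|
=O_p\bigl(s^2n^{2\gamma}\sqrt{\log n}\bigr).
\]

These bounds are uniform over \(x\) in the blocks, and \(X\) lies outside the blocks with probability at most \(10d\eta\) times the maximum of its density. Thus
\[
\limsup_{n\to\infty}\mathbb P\bigl\{\mathcal E_n>n^{-2/(d+4)+3\gamma}\bigr\}\le10d\eta\,C,
\]
uniformly over the problems for which \(d_z\), the diameter of \(\mathcal Z\), the density and its reciprocal, and the other constants of Assumption~\ref{ass:problem} are at most \(C\).

Finally, for each large integer \(j\), take \(C=j\), \(\gamma=1/j\), and \(\eta=1/j^2\). Choose an increasing sequence \(n_j\) such that, for \(n\ge n_j\), the construction is valid and the probability above is at most \(11d/j\) for all these problems. Using the \(j\)-th construction for \(n_j\le n<n_{j+1}\) gives one sequence of forests with the stated property.
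\end{proof}

\end{document}
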